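# Bounded Continuous Multivariable MRAC Needs $m$ Bits of Semialgebraic Information About the High-Frequency Gain

Claude

*Autonomous unpublished manuscript*

**Abstract—** Factorization-based model-reference adaptive control (MRAC) of $m$-input plants assumes that the signs of the $m$ leading principal minors of the high-frequency gain are known. This assumption is shown to be optimal for three broad types of design. The first comprises all continuous time-invariant controllers with bounded input and compact convex state set that track steps from every initial state. The other two are homogeneous stabilizers with bounded parameters and uniformly convergent singularity-free estimators. For each type, sorting almost all gains into classes described by polynomial inequalities, with one design for each compact part of a class, takes exactly $2^m$ classes. No class of known minor signs can be enlarged to a bigger admissible open set. Every optimal classification reduces to these signs in a limit of ill-conditioned coordinates.

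**Index Terms—** Adaptive control, model-reference adaptive control, high-frequency gain, prior information, fundamental limitations.

## I. Introduction

A scalar MRAC design starts from one bit of information, the sign of the high-frequency gain. What should replace this bit for a gain matrix $K_p$ is a long-standing question in multivariable adaptive control [2].

The usual answer is the list of signs of the $m$ leading principal minors of $K_p$. It underlies the factorization methods [3]–[5] and the recent least-squares MRAC (LS-MRAC) of Hsu, Costa, Lizarralde and Peixoto [1]. Other designs impose positivity or spectral conditions on $K_p$ [6], [7]. All of these conditions are sufficient ones. Since the nonsingular matrices form only two connected components, one could hope that a better design would need only the sign of $\det K_p$.

Prior information can be traded for other resources. Morse conjectured that the scalar sign is indispensable [8], and Nussbaum refuted this with an oscillating gain that has no a priori bound [9]. Multivariable designs of this kind are given in [10]–[12]. Hysteresis switching [13], [14] and excitation [15] also relax the assumptions on $K_p$. On the side of necessity, the sign of the determinant is known to matter for linear integral control [16]. That condition accounts for one bit.

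This paper shows that, without such resources, all $m$ bits are needed. We consider the three types of design defined in Sec. II-B, the first of which allows any finite order and any continuous nonlinearity. Prior information is modeled as membership in a semialgebraic set, a description that includes the conditions of [3]–[7]. We prove that $2^m$ classes are necessary and sufficient to cover almost all gains. In fact, an admissible class contains asymptotically at most a fraction $2^{-m}$ of an ensemble of ill-conditioned plants. To the best of our knowledge, no such bound was available for nonlinear adaptive designs.

The proof has two ingredients. First, two different sign patterns together can imitate a nonlinear actuator that pushes in only one direction. The resulting obstruction is in the tradition of [17]–[19]. Second, under a suitable scaling every semialgebraic condition on $K_p$ becomes a condition on the signs of its leading minors. This step was suggested by the graded matrix $D_+$ of [1, Lemma 2], which serves there to construct a controller.

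Sec. II defines admissible prior information. Sec. III gives the designs, the obstruction and the count. Sec. IV applies the results to visual servoing.

## II. Multivariable MRAC and Prior Information

The plant and the reference model are

$$\dot y=-ay+Ku,\qquad \dot y_m=-ay_m+r, \tag{1}$$

where $y,u,y_m,r\in\mathbb R^m$, the pole $-a<0$ is known, and $K=K_p$ is unknown and nonsingular. The tracking error is $e_0=y-y_m$.

This is the simplest plant considered in [1]. A lower bound for it holds for every larger family of plants.

We write $GL(m)$ for the nonsingular matrices and $\mathbf e_k$ for the $k$-th unit vector. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|$ the induced norm. "Almost all" refers to Lebesgue measure.

### A. Sign classes

Let $\Delta_1,\dots,\Delta_m$ be the leading principal minors of $K$, and let $\Delta_0=1$. If none vanishes, then $K=LDU$ uniquely, with $L$ unit lower triangular, $U$ unit upper triangular and $D=\operatorname{diag}\{\Delta_k/\Delta_{k-1}\}$. The factors depend continuously on $K$.

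For $s\in\{-1,1\}^m$, define the *sign class*

$$\mathcal C_s=\{K:\ s_1\cdots s_k\,\Delta_k>0,\quad k=1,\dots,m\}.$$

It consists of the matrices $LDU$ with $\operatorname{sign}D=\operatorname{diag}(s)$. The $2^m$ sign classes are open and disjoint, and they cover almost all matrices. Assumption 4 of [1] says that the designer knows which one contains $K$.

The following lemma is a uniform version of the Fisher–Fuller theorem [20].

**Lemma 1.** Let $\mathcal K_0\subset\mathcal C_s$ be compact, and put $F=\operatorname{diag}\{s_k\delta^k\}$. For small $\delta>0$, the matrix $KF$ has distinct positive eigenvalues for every $K\in\mathcal K_0$.

*Proof.* Write $\det(\lambda I+KF)=\sum_{k=0}^m b_k\lambda^{m-k}$. The coefficient $b_k$ is the sum of the principal minors of $KF$ of order $k$. Hence

$$b_k=\delta^{k(k+1)/2}\big(|\Delta_k|+O(\delta)\big)$$

uniformly on $\mathcal K_0$. For small $\delta$, all $b_k$ are positive and $b_k^2>4b_{k-1}b_{k+1}$ for $0<k<m$. A polynomial with these two properties has distinct real roots [21], and they must be negative. ∎

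### B. Admissible priors

Let $Z$ be a nonempty compact convex subset of a Euclidean space, with tangent cone $T_Z(z)$. A set-valued map is called *regular* if it is upper semicontinuous and has nonempty compact convex values. Continuous functions are regular. So are the Filippov regularizations of projection and sliding-mode laws.

Given a compact set $\mathcal K_0\subset GL(m)$, we distinguish three types of design for it.

**Type A: bounded controllers.** The controller is

$$(\dot z,u)\in\mathcal F(z,y,y_m,r),\qquad z\in Z. \tag{2}$$

The map $\mathcal F$ is regular, and $|u|\le\bar u$ on all its values. Each value contains an element with $\dot z\in T_Z(z)$. The order, the set $Z$ and the bound $\bar u$ are free.

The requirement is that $e_0\to0$ along every solution of (1)–(2), for every $K\in\mathcal K_0$ and every constant $r$ with $|r|\le1$.

**Type B: homogeneous controllers.** The plant is the unstable counterpart $\dot y=ay+Ku$ of (1). With $\xi=(x,y)$, the controller is

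$$\dot x=F_c(\theta,\xi),\qquad u=G_c(\theta,\xi),\qquad \dot\theta\in H(\theta,\xi),\qquad\theta\in Z. \tag{3}$$

The functions $F_c$ and $G_c$ are continuous and positively homogeneous of degree one in $\xi$. The map $H$ is regular, and its values meet $T_Z(\theta)$. Moreover, $0\in H(\theta,\xi)$ implies $0\in H(\theta,\tau\xi)$ for $\tau\ge1$.

The requirement is only that all solutions be bounded, for every $K\in\mathcal K_0$. This type includes linear controllers of any order. It also includes gradient MRAC with projection and $r=0$, with or without normalization.

**Type C: singularity-free estimators.** An estimator receives the constant data $(v,w)$, where $|v|=1$ and $w=Kv$ for some $K\in\mathcal K_0$. It returns a nonsingular estimate $\hat K(t;v,w)$, continuous in $(t,v,w)$, whose initial value does not depend on the data.

The requirement is that $\hat K(t;v,w)v\to w$ as $t\to\infty$, uniformly over these data. The estimator may be time-varying or infinite-dimensional.

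**Definition 1.** Fix one of the three types. A set $\mathcal K\subset GL(m)$ is *admissible* if every compact subset of $\mathcal K$ has a design of that type.

The design may depend on the compact subset, so bounds on $K$ and $K^{-1}$ are granted for free.

A set $\mathcal K\subset GL(m)$ is *semialgebraic* if membership is determined by the signs of finitely many nonzero polynomials in the entries of $K$. By the Tarski–Seidenberg theorem, this includes quantified conditions such as "$PK+K^TP>0$ for some $P=P^T>0$" [22].

## III. Designs and Their Limits

### A. Designs for a sign class

The designs in the next lemma are classical in spirit; compare [4], [5], [7]. They are included to show that the lower bound is attained within each type.

**Lemma 2.** Every sign class is admissible for each of the three types. For Type A, tracking holds for every piecewise continuous reference with $|r(t)|\le1$.

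*Proof.* Let $\mathcal K_0\subset\mathcal C_s$ be compact, and take $F$ from Lemma 1. Write $KF=T\Lambda T^{-1}$, with $\Lambda$ positive diagonal and the columns of $T$ of unit length. Since the eigenvalues are distinct and $\mathcal K_0$ is compact, $T^{\pm1}$ and $\Lambda^{\pm1}$ are bounded on $\mathcal K_0$.

*Type A.* Put $W=\Lambda^{-1/2}T^{-1}K$ and $\rho=\sup_{\mathcal K_0}\|W^{-1}\|\,|WK^{-1}|$. Use the controller

$$u=\Theta r,\qquad \dot\Theta=-Fe_0r^T-\sigma|e_0|\Theta,\qquad \sigma=\frac{\|F\|}{\rho^2}\max\{|\Theta|-\rho,\,0\}. \tag{4}$$

The ball $Z=\{|\Theta|\le2\rho\}$ is invariant, and $|u|\le2\rho$ on it.

With $\tilde\Theta=\Theta-K^{-1}$, the error equation is $\dot e_0=-ae_0+K\tilde\Theta r$. Consider

$$V=|T^{-1}e_0|^2+|W\tilde\Theta|^2 .$$

Since $W^TWF=K^TT^{-T}T^{-1}$, the cross terms cancel and

$$\dot V=-2a|T^{-1}e_0|^2-2\sigma|e_0|\,\langle W\tilde\Theta,W\Theta\rangle .$$

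If $\sigma>0$, then $|W\Theta|\ge|WK^{-1}|$, so the inner product is nonnegative. Thus $e_0\in\mathcal L_2\cap\mathcal L_\infty$. Also $\dot e_0$ is bounded, and Barbălat's lemma gives $e_0\to0$.

*Type B.* The feedback $u=-\gamma Fy$ is stabilizing once $\gamma\lambda_{\min}(\Lambda)>a$ on $\mathcal K_0$.

*Type C.* Let $\mathcal P$ be the convex hull of the pairs $(M,N)=(L^{-1},DU)$ with $LDU\in\mathcal K_0$. It is compact. For every pair in $\mathcal P$, the matrix $M$ is unit lower triangular and $N$ is upper triangular with diagonal signs $s$. Both are therefore nonsingular.

Starting at a fixed point of $\mathcal P$, let $p=(M,N)$ follow the projected gradient flow of

$$J(p)=\tfrac12|Mw-Nv|^2,$$

and put $\hat K=M^{-1}N$. This flow is unique, depends continuously on $(t,v,w)$, and does not increase $J$ [23].

The pair $p^*$ of the true plant satisfies $J(p^*)=0$. Hence $\frac{d}{dt}\frac12|p-p^*|^2\le-2J$, and

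$$J(p(t))\le\frac{(\operatorname{diam}\mathcal P)^2}{4t}.$$

Since $M^{-1}$ is bounded on $\mathcal P$, we obtain $\hat Kv\to w$ uniformly. ∎

**Remark 1.** The last construction needs only that $K=M^{-1}N$ with $(M,N)$ in a known compact convex set of nonsingular pairs. The SDU factorization of [1], [4] has this form, with $(M,N)=(S^{-1},DU)$. So does the condition that $-KF$ be Hurwitz for a known $F$: take $(M,N)=(P,PK)$, where $PKF+(KF)^TP=I$. The bounds below for Type C therefore apply to every convex factorization of this kind.

### B. Folds

**Definition 2.** A compact set $\mathcal K_0\subset GL(m)$ is *folded* if there exist a unit vector $c$ and a continuous map $f:\mathbb R^m\to\mathbb R^m$, positively homogeneous of degree one, such that

$$f(v)\in\{Kv:\ K\in\mathcal K_0\},\qquad c^Tf(v)\ge0\qquad\text{for all }v. \tag{5}$$

The map $f$ is an actuator that never pushes in the direction $-c$. At each single input, however, it agrees with one of the linear plants. For $m=1$ and $\mathcal K_0=\{1,-1\}$, one can take $f(v)=|v|$.

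Folds survive changes of coordinates. If $A,B\in GL(m)$, then $A\mathcal K_0B$ is folded, with the map $Af(Bv)$ and a vector proportional to $A^{-T}c$.

We use the Browder–Fan equilibrium theorem [24, Thm. 3.2.1]: *if $\Phi$ is regular on a nonempty compact convex set $X$ and $\Phi(x)\cap T_X(x)\ne\emptyset$ for all $x\in X$, then $0\in\Phi(x)$ for some $x\in X$.*

**Lemma 3.** A folded set $\mathcal K_0$ has no design of Type A, B or C. More precisely:

**(a)** for every controller (2), some $K\in\mathcal K_0$ and some constant unit reference yield an equilibrium with $|e_0|\ge|y_m|>0$;

**(b)** for every controller (3), some $K\in\mathcal K_0$ yields a solution with $|\xi(t)|\ge e^{at}$.

*Proof.* *Type A.* Take $r=-c$ and $y_m=r/a$. On $Z\times\{|v|\le\bar u\}$, define

$$\Phi(z,v)=\big\{(\zeta,\,u-v):\ (\zeta,u)\in\mathcal F(z,\,f(v)/a,\,y_m,\,r)\big\}.$$

This map is regular. It satisfies the tangency condition, because $u$ lies in the ball $\{|v|\le\bar u\}$. Hence there is a point $(z,v)$ with

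$$(0,v)\in\mathcal F(z,\,f(v)/a,\,y_m,\,r).$$

Choose $K\in\mathcal K_0$ with $Kv=f(v)$. Then $z$, $u=v$ and $y=Kv/a$ form an equilibrium of the loop with the *linear* plant $K$. At this equilibrium,

$$c^Te_0=\frac{c^Tf(v)+1}{a}\ge\frac1a=|y_m| .$$

*Type B.* Put $b=(0,c)$ and

$$Q(\theta,\xi)=\big(F_c(\theta,\xi)-ax,\ f(G_c(\theta,\xi))\big).$$

Then $b^TQ\ge0$. For $\eta>0$, the function $g_\eta=(Q+\eta b)/|Q+\eta b|$ is continuous and takes values in the half ball $X=\{|\xi|\le1,\ b^T\xi\ge0\}$.

Apply the equilibrium theorem to $H\times\{g_\eta-\xi\}$ on $Z\times X$. This gives a point with $0\in H(\theta,\xi)$, $|\xi|=1$ and $Q+\eta b=\lambda\xi$, where $\lambda>0$ is bounded as $\eta\to0$. Passing to a subsequence, we obtain

$$0\in H(\theta,\xi),\qquad |\xi|=1,\qquad Q(\theta,\xi)=\lambda\xi,\qquad\lambda\ge0 .$$

Choose $K\in\mathcal K_0$ with $KG_c(\theta,\xi)=f(G_c(\theta,\xi))$. By homogeneity, the constant $\theta$ and the signal $e^{(a+\lambda)t}\xi$ solve the closed loop with the plant $K$.

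*Type C.* On the unit sphere, $f$ does not vanish. The maps

$$v\mapsto\hat K(t;v,f(v))\,v$$

do not vanish either, and they depend continuously on $t$. At $t=0$ the map is linear and nonsingular. For large $t$ it is uniformly close to $f$, so a straight line joins it to $f$ without meeting zero.

By (5), the straight line from $f$ to the constant $c$ also avoids zero. A nonsingular linear map on the sphere is thus homotopic to a constant in $\mathbb R^m\setminus\{0\}$, which is impossible. ∎

Next we show that any two sign patterns conflict, even when their determinants have the same sign.

**Lemma 4.** Let $\mathcal K\subset GL(m)$ be open. If $\mathcal K$ contains $\mathcal C_s$ and meets $\mathcal C_{s'}$ for some $s'\ne s$, then $\mathcal K$ has a compact folded subset.

*Proof.* Let $L'D'U'\in\mathcal K\cap\mathcal C_{s'}$, and write $D'=\operatorname{diag}(s')D_+$ with $D_+$ positive diagonal. The change of coordinates $K\mapsto L'^{-1}KU'^{-1}D_+^{-1}$ preserves the sign classes. We may therefore assume that $\operatorname{diag}(s')\in\mathcal K$.

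Pick $k$ with $s'_k=-s_k$. Put $c=\mathbf e_k$ and

$$f(v)=\Big(s_1v_1,\ \dots,\ s_{k-1}v_{k-1},\ \sqrt{v_k^2+\dots+v_m^2},\ 0,\ \dots,\ 0\Big)^T. \tag{6}$$

Clearly $c^Tf\ge0$. For $v\neq0$ and $w=f(v)$, we find $K\in\mathcal K$ with $Kv=w$. There are three cases.

1. If $v_k=\dots=v_m=0$, take $K=\operatorname{diag}(s)$.

2. If $v=v_k\mathbf e_k$, then $w=|v_k|\mathbf e_k$. One of $\operatorname{diag}(s)$ and $\operatorname{diag}(s')$ maps $v$ to $w$.

3. Otherwise, let $j$ be the first index with $w_j\ne0$, and let $l$ be the last index with $v_l\ne0$. Then $j\le k\le l$. Equality $j=l$ would put us in case 2, so $j<l$. Define
$$x=s_jw_j\mathbf e_j+v_l\mathbf e_l,\qquad x'=\operatorname{diag}(s)\,x,$$
$$U=I+\frac{(x-v)\mathbf e_l^T}{v_l},\qquad L=I+\frac{(w-x')\mathbf e_j^T}{w_j}.$$
The vector $x-v$ is supported on indices less than $l$, and $w-x'$ on indices greater than $j$. So $U$ is unit upper triangular and $L$ is unit lower triangular. Since $Uv=x$ and $Lx'=w$, the matrix $L\operatorname{diag}(s)U\in\mathcal C_s$ maps $v$ to $w$.

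It remains to choose these matrices from a compact set. Let $|v|=1$ and $Kv=f(v)$ with $K\in\mathcal K$, and take a closed ball around $K$ inside $\mathcal K$. For unit vectors $v'$ near $v$, the matrix

$$K+\big(f(v')-Kv'\big)v'^T$$

lies in this ball and maps $v'$ to $f(v')$. By compactness of the sphere, finitely many such balls suffice. Their union is compact and folded. ∎

> **Theorem 1 (Maximality).** For each of Types A, B and C, every sign class $\mathcal C_s$ is admissible. No open subset of $GL(m)$ that properly contains $\mathcal C_s$ is admissible.

*Proof.* The first statement is Lemma 2. Let $\mathcal K\supsetneq\mathcal C_s$ be open. By Lemmas 3 and 4, it suffices to show that $\mathcal K$ meets another sign class.

Take $K\in\mathcal K\setminus\mathcal C_s$. If $K$ lies in no sign class, then $\Delta_k(K)=0$ for some $k$. The polynomial $\Delta_k$ is nonconstant and affine in each entry, hence harmonic. By the maximum principle, it takes both signs in every neighborhood of $K$.

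Thus $s_1\cdots s_k\Delta_k<0$ on a nonempty open subset of $\mathcal K$. Almost every point of that subset lies in a sign class other than $\mathcal C_s$. ∎

Table I summarizes the results so far.

| Type | Design for a sign class | Consequence of a fold |
|---|---|---|
| A: bounded controller | Gradient law (4) | Equilibrium with error at least as large as $y_m$ |
| B: homogeneous controller | $u=-\gamma Fy$ | Solution growing at least like $e^{at}$ |
| C: singularity-free estimator | Projected triangular factors | No continuous nonsingular estimate fits the data uniformly |

*Table I. The three types of design.*

### C. Information analysis

Theorem 1 leaves open whether an entirely different classification could use fewer classes. To exclude this, put

$$\Sigma_\varepsilon=\operatorname{diag}\{\varepsilon^{a_1},\dots,\varepsilon^{a_m}\},\qquad \Psi_\varepsilon(X)=A\,\Sigma_\varepsilon X\,\Sigma_\varepsilon B, \tag{7}$$

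where $A,B\in GL(m)$. The exponents $0<a_1<\dots<a_m$ are fixed and linearly independent over the rationals, for example $a_i=\pi^i$. The map $\Psi_\varepsilon$ is a change of input and output coordinates, so it preserves folds.

**Lemma 5.** Let $p$ be a nonzero polynomial in the entries of an $m\times m$ matrix. For almost every $(A,B)$, there are signs $\chi(s)\in\{-1,1\}$ with the following property. For every $s$ and every compact $\mathcal X\subset\mathcal C_s$,

$$\operatorname{sign}p(\Psi_\varepsilon(X))=\chi(s)$$

for all $X\in\mathcal X$ and all sufficiently small $\varepsilon>0$.

*Proof.* Using multi-index notation, expand

$$p\big(A\operatorname{diag}(\lambda)B\big)=\sum_\alpha c_\alpha(A,B)\,\lambda^\alpha .$$

The coefficients $c_\alpha$ are polynomials, not all identically zero. Among those that are not, let $\beta$ minimize $\sum_ia_i\alpha_i$. The minimizer is unique by rational independence. For almost every $(A,B)$, we have $c_\beta(A,B)\ne0$.

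Write $X=LDU$ with $D=\operatorname{diag}(d)$. Then

$$\Psi_\varepsilon(X)=\big(A\,\Sigma_\varepsilon L\Sigma_\varepsilon^{-1}\big)\,\big(\Sigma_\varepsilon^2D\big)\,\big(\Sigma_\varepsilon^{-1}U\Sigma_\varepsilon\,B\big).$$

The nonzero off-diagonal entries of $L$ and $U$ are multiplied by positive powers of $\varepsilon$. So the outer factors tend to $A$ and $B$, uniformly on $\mathcal X$. It follows that

$$\varepsilon^{-2\sum_ia_i\beta_i}\,p(\Psi_\varepsilon(X))\ \longrightarrow\ c_\beta(A,B)\,d^\beta$$

uniformly on $\mathcal X$. The limit is bounded away from zero. Its sign is $\chi(s)=s^\beta\operatorname{sign}c_\beta(A,B)$. ∎

We can now state the main result. For $\kappa>1$, let $\mathcal B_\kappa=\{K:\ \|K\|\le\kappa,\ \|K^{-1}\|\le\kappa\}$.

> **Theorem 2 (Information Characterization).** Fix any one of Types A, B and C.
>
> **(a)** Let $K_\varepsilon=A\Sigma_\varepsilon^2B$, where $A$ and $B$ have independent standard Gaussian entries. Every admissible semialgebraic set $\mathcal K$ satisfies
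> $$\lim_{\varepsilon\to0}\Pr(K_\varepsilon\in\mathcal K)\le2^{-m}.$$
> Equality holds for each sign class.
>
> **(b)** The least number of admissible semialgebraic sets that cover almost all of $GL(m)$ is exactly $2^m$.
>
> **(c)** Suppose that $2^m$ such sets cover almost all of $GL(m)$. For almost every $(A,B)$, they can be labeled $\mathcal K_s$ so that the following holds. For every compact $\mathcal X\subset\mathcal C_s$ and all small $\varepsilon$, the set $\Psi_\varepsilon(\mathcal X)$ lies in $\mathcal K_s$ and meets no other class.
>
> **(d)** For all integers $q,n\ge1$, there is $\kappa=\kappa(m,q,n)$ with the following property. Suppose that fewer than $2^m$ sets, jointly described by at most $q$ polynomials of degree at most $n$, cover almost all of $\mathcal B_\kappa$. Then one of them contains a compact subset of $\mathcal B_\kappa$ that has no design of any of the three types.

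*Proof.* By Lemma 4, for each pair $s\ne s'$ the set $\mathcal C_s\cup\mathcal C_{s'}$ has a compact folded subset. Its intersections with the two disjoint open sign classes are compact. Taking unions over the pairs, we obtain compact sets $\mathcal X_s\subset\mathcal C_s$ such that

$$\mathcal X_s\cup\mathcal X_{s'}\ \text{ is folded whenever }s\ne s'. \tag{8}$$

**(a)** Apply Lemma 5 to the polynomials describing $\mathcal K$. For almost every $(A,B)$ and each $s$, there are two possibilities. Either $\Psi_\varepsilon$ eventually maps each compact subset of $\mathcal C_s$ into $\mathcal K$, or it eventually maps each such subset outside $\mathcal K$. Let $S_{\mathcal K}(A,B)$ be the set of patterns $s$ of the first kind.

Suppose that $S_{\mathcal K}(A,B)$ contains two patterns $s\neq s'$. Then, for small $\varepsilon$, the set $\mathcal K$ contains the folded set $\Psi_\varepsilon(\mathcal X_s\cup\mathcal X_{s'})$. This contradicts Lemma 3. Therefore

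$$\#S_{\mathcal K}(A,B)\le1\qquad\text{for almost every }(A,B). \tag{9}$$

The matrices $A\operatorname{diag}(s)$ and $A$ have the same distribution, so $\Psi_\varepsilon(\operatorname{diag}(s))$ is distributed as $K_\varepsilon$. By bounded convergence and (9),

$$2^m\Pr(K_\varepsilon\in\mathcal K)=\mathbb E\sum_s\mathbf 1\big\{\Psi_\varepsilon(\operatorname{diag}(s))\in\mathcal K\big\}\ \longrightarrow\ \mathbb E\,\#S_{\mathcal K}(A,B)\le1 .$$

The distribution of $K_\varepsilon$ has a density and is invariant under sign changes of the rows. These changes permute the sign classes transitively. Each sign class therefore has probability $2^{-m}$.

**(b)** The probabilities of the sets in a cover sum to at least one, because $K_\varepsilon$ has a density. By (a), there are at least $2^m$ sets. By Lemma 2, the sign classes attain this number.

**(c)** Apply Lemma 5 to all the polynomials describing the classes. For each $s$, the images of compact subsets of $\mathcal C_s$ eventually lie in one fixed subset of $GL(m)$ on which all these polynomials have constant nonzero signs.

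This subset is open and nonempty, so it meets one of the classes. Since membership depends only on the signs, it is contained in that class. Thus every $s$ belongs to $S_{\mathcal K}(A,B)$ for some class $\mathcal K$.

There are $2^m$ patterns and $2^m$ classes. By (9), this correspondence is a bijection. The alternative stated in (a) then gives the claim.

**(d)** Normalize the polynomials to have unit coefficient norm, and add constant polynomials if there are fewer than $q$. The resulting $q$-tuples form a compact set.

For a given tuple, Lemma 5 provides $(A,B,\varepsilon)$ such that each polynomial has a constant nonzero sign on each of the $2^m$ compact sets $\Psi_\varepsilon(\mathcal X_s)$. The same triple works for all nearby tuples. Hence finitely many triples serve all tuples. Choose $\kappa$ so that all the corresponding sets $\Psi_\varepsilon(\mathcal X_s)$ lie in the interior of $\mathcal B_\kappa$.

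Now take a cover as in the statement, together with a triple that serves its polynomials. As in (c), each $\Psi_\varepsilon(\mathcal X_s)$ is contained in one of the classes. Since there are fewer than $2^m$ classes, one of them contains two of these sets. Their union is folded by (8), and Lemma 3 applies. ∎

**Remark 2.** The argument for Type A uses only an equilibrium of the plant. The lower bounds therefore persist if $1/(s+a)$ is replaced by any known stable, strictly proper scalar transfer function with positive static gain. In particular, they hold for every relative degree.

**Remark 3 (Scope).** The equilibrium in Lemma 3(a) may be unstable. The lemma rules out convergence from *every* initial state, which is the usual global claim in MRAC. It does not rule out a probing oscillator started away from rest. Gains without an a priori bound and discrete hysteresis states are also outside Types A and B.

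The LS-MRAC of [1], as stated there, is neither bounded nor homogeneous. Its parametrization is covered by Remark 1. The controller itself becomes a controller of the form (2) once its input is saturated and its states are projected onto a compact convex set.

## IV. Example

The visual servoing plant of [1] has the gain

$$K(\phi)=\begin{bmatrix}\cos\phi&\sin\phi\\-h\sin\phi&h\cos\phi\end{bmatrix},\qquad h>0,$$

where $\phi$ is the camera misalignment. Suppose that $h$ is known and $\phi$ is arbitrary. Then the determinant, $\det K(\phi)=h$, is known exactly.

For every $v$, there is an angle with $K(\phi)v=|v|\mathbf e_1$. This family is therefore folded, with $f(v)=|v|\mathbf e_1$ and $c=\mathbf e_1$.

Apply the reference $r=-\mathbf e_1$. By Lemma 3, every controller of the form (2) has, for some camera angle, an equilibrium with $y_1\ge0$, while the model rests at $y_{m,1}=-1/a$. Raising the order or the saturation level cannot remove this equilibrium.

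If $\cos\phi\neq0$ and its sign is supplied, the gain lies in $\mathcal C_{(1,1)}$ or $\mathcal C_{(-1,-1)}$. The law (4) then gives global tracking on any compact range of such angles. Thus the sign of $\Delta_1=\cos\phi$ provides information that the determinant cannot.

The same map $f$ shows that the rotation group is folded for every $m\ge2$. The sign of the determinant is therefore insufficient even for perfectly conditioned gains. For general gains, Theorem 2 quantifies the gap: with six inputs, $64$ semialgebraic classes are needed, whereas the determinant distinguishes two.

## V. Conclusion

The signs of the leading principal minors are an optimal multivariable replacement for the scalar sign assumption. For bounded controllers, homogeneous controllers and singularity-free estimators, as defined in Sec. II-B, no semialgebraic classification of almost all gains uses fewer than $2^m$ classes. No sign class can be enlarged to a bigger admissible open set. A design that works with fewer semialgebraic classes must fall outside all three types, for example by using unbounded gains, hysteresis or probing.

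Two questions are not settled here. The first is whether the bound $2^m$ holds for classes that are not semialgebraic. The second is the exact number of classes when the null set of gains with a vanishing leading minor must also be covered; Theorem 2 gives only the lower bound in that case.

## References

[1] L. Hsu, R. R. Costa, F. Lizarralde, and A. J. Peixoto, "Arbitrarily fast multivariable least-squares MRAC," arXiv:2412.19601, 2024.

[2] G. Tao, "Multivariable adaptive control: A survey," *Automatica*, vol. 50, 2014.

[3] A. S. Morse, "A gain matrix decomposition and some of its applications," *Systems & Control Letters*, vol. 21, 1993.

[4] R. R. Costa, L. Hsu, A. K. Imai, and P. Kokotović, "Lyapunov-based adaptive control of MIMO systems," *Automatica*, vol. 39, 2003.

[5] A. K. Imai, R. R. Costa, L. Hsu, G. Tao, and P. Kokotović, "Multivariable adaptive control using high-frequency gain matrix factorization," *IEEE Trans. Automatic Control*, vol. 49, 2004.

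[6] R. Ortega, L. Hsu, and A. Astolfi, "Immersion and invariance adaptive control of linear multivariable systems," *Systems & Control Letters*, vol. 49, 2003.

[7] L. Hsu, M. C. M. Teixeira, R. R. Costa, and E. Assunção, "Lyapunov design of multivariable MRAC via generalized passivation," *Asian J. Control*, vol. 17, 2015.

[8] A. S. Morse, "Recent problems in parameter adaptive control," in *Outils et Modèles Mathématiques pour l'Automatique, l'Analyse de Systèmes et le Traitement du Signal*, vol. 3. CNRS, 1983.

[9] R. D. Nussbaum, "Some remarks on a conjecture in parameter adaptive control," *Systems & Control Letters*, vol. 3, 1983.

[10] C. I. Byrnes and J. C. Willems, "Adaptive stabilization of multivariable linear systems," in *Proc. 23rd IEEE Conf. Decision and Control*, 1984.

[11] B. Mårtensson, "The unmixing problem," *IMA J. Mathematical Control and Information*, vol. 8, 1991.

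[12] S. Nikitin, A. Ilchmann, and D. Prätzel-Wolters, "Multiparameter, polynomial adaptive tracking for minimum phase systems," Bericht 77, Universität Kaiserslautern, 1992.

[13] S. R. Weller and G. C. Goodwin, "Hysteresis switching adaptive control of linear multivariable systems," *IEEE Trans. Automatic Control*, vol. 39, 1994.

[14] M. de Mathelin and M. Bodson, "Multivariable model reference adaptive control without constraints on the high-frequency gain matrix," *Automatica*, vol. 31, 1995.

[15] R. Ortega, D. N. Gerasimov, N. E. Barabanov, and V. O. Nikiforov, "Adaptive control of linear multivariable systems using dynamic regressor extension and mixing estimators: Removing the high-frequency gain assumptions," *Automatica*, vol. 110, 2019.

[16] M. Morari, "Robust stability of systems with integral control," *IEEE Trans. Automatic Control*, vol. 30, 1985.

[17] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*. Birkhäuser, 1983.

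[18] E. P. Ryan, "On Brockett's condition for smooth stabilizability and its necessity in a context of nonsmooth feedback," *SIAM J. Control and Optimization*, vol. 32, 1994.

[19] M. D. Kvalheim, "Obstructions to asymptotic stabilization," arXiv:2205.07840, 2022.

[20] M. E. Fisher and A. T. Fuller, "On the stabilization of matrices and the convergence of linear iterative processes," *Proc. Cambridge Philosophical Society*, vol. 54, 1958.

[21] D. C. Kurtz, "A sufficient condition for all the roots of a polynomial to be real," *American Mathematical Monthly*, vol. 99, 1992.

[22] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[23] H. Brézis, *Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert*. North-Holland, 1973.

[24] J.-P. Aubin and H. Frankowska, *Set-Valued Analysis*. Birkhäuser, 1990.
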